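# THE LARGEST CONTEXT WINDOW IN THE GAUSSIAN WORD EMBEDDING MODEL

Claude

*Autonomous unpublished manuscript*

**Key words:** word embeddings, WORD2VEC, partition function, finite exchangeability, realizability.

**AMS Mathematics Subject Classification:** 68T50, 60G09.

**Abstract.** The Gaussian WORD2VEC model prescribes how often two words share a window. We ask whether any text has these frequencies when all pairs in a sliding window of $L$ words are counted. Let the word vectors be $\mathcal N(0,\mathbf I/d)$ and let the context vectors be their reflections in at least one dimension. If every word has probability $o(1/d)$ and the vocabulary size $n$ is subexponential in $d$, the largest feasible $L$ is asymptotic to $d$. For other covariance matrices we find it, to first order, from a determinant equation. Here we assume smoothed Zipf frequencies, two balance conditions on the spectrum, and a threshold that diverges but stays below a small power of $n$. In particular, for covariance $\mathbf I/\sqrt d$, reflection in half of the dimensions and $1\ll\log n\ll\sqrt d$, the largest window is asymptotic to $4\log n$.

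## 1 Introduction and main results

Static word embeddings are fitted to a table that records how often two words occur near each other in a corpus. Theories of such embeddings are of two kinds:

- some specify a random process that writes the text and derive the table from it [2, 7],
- others specify the table directly [3, 12].

We study the model of the second kind introduced by Zh. Assylbekov and R. Takhanov [3]. K. Mynbaev and Zh. Assylbekov [12] showed that its partition function converges to 1 when the covariance of the word vectors is small enough. Their motivation was the conjecture that context vectors are reflections of word vectors in about half of the dimensions.

Both papers take it for granted that some text has the prescribed table. We ask whether this is so. Without reflected dimensions, a text exists for every window size. With them, there is a largest window size, and we determine its asymptotics under the conditions of Section 1.3.

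### 1.1 Notation

Vectors and matrices are written in bold. For a $d\times d$ matrix, $|\mathbf H|$ is the determinant and $\|\mathbf H\|$ is the operator norm. All parameters may depend on $d$ unless they are called fixed, and limits are taken as $d\to\infty$. The abbreviation 'w.h.p.' means with probability tending to 1, and $\xrightarrow{p}$ is convergence in probability. The letters $c,C$ denote positive constants that may depend on fixed parameters.

The vocabulary is $\mathcal W=\{1,\dots,n\}$, with positive probabilities $p_1,\dots,p_n$, and $p_*=\max_ip_i$. The inner product and norm of $L^2(p)$ are $\langle\cdot,\cdot\rangle_p$ and $\|\cdot\|_p$.

A *kernel* is a symmetric $n\times n$ matrix $\mathbf E$, with rows $\mathbf E_i$. It acts on $L^2(p)$ by $(\mathbf E\phi)_i=\sum_jp_jE_{ij}\phi_j$, and $\|\mathbf E\|_{\rm op}$ is the norm of this operator. We put $(\mathbf E*\mathbf E)_{ij}=\sum_lp_lE_{il}E_{jl}$. A number added to a kernel is added to every entry.

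### 1.2 Word modelling and the main question

Each word $i$ has a word vector $\mathbf w_i\in\mathbb R^d$ and a context vector $\mathbf c_i=\mathbf Q\mathbf w_i$, where $\mathbf Q$ is orthogonal. The probability of finding $i$ in the context of $j$ is

$$p(i\mid j)=\frac{p_ie^{\mathbf w_j^\top\mathbf c_i}}{Z_j},\qquad Z_j=\sum_ip_ie^{\mathbf w_j^\top\mathbf c_i}.\tag{1.1}$$

Given a finite text, slide a window of $L\ge2$ consecutive positions along it. In every window record all ordered pairs of words at distinct positions, and let $\#(i,j)$ be the resulting counts. Two words at distance $k$ thus receive weight $L-k$. Up to a factor, these are the weights of the dynamic window of WORD2VEC with maximal radius $L-1$, see [8].

We say that (1.1) is *realized with window $L$* if along some sequence of texts

$$\#(i,j)\Big/\sum_k\#(k,j)\to p(i\mid j)\quad\text{for all }i,j.$$

The word vectors are held fixed here, and the texts may depend on them.

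**Question.** What is the supremum $L^*$ of the window sizes with which (1.1) is realized?

### 1.3 Main results

**Assumption 1.** The vectors $\mathbf w_i$ are independent and distributed as $\mathcal N(0,\mathbf\Sigma)$, with $\mathbf\Sigma$ positive definite. The matrix $\mathbf Q$ is symmetric and orthogonal, and $\mathbf Q\ne\mathbf I$.

The excluded matrices $\mathbf Q$ are dealt with in Remark 1. The eigenvalues $\lambda_1,\dots,\lambda_d$ of $\mathbf{Q\Sigma}$ are real, and at least one is negative. Put

$$\nu=-\min_r\lambda_r,\qquad\kappa=\sum_r\lambda_r^2,\qquad D(t)=\frac t2\operatorname{Tr}(\mathbf{Q\Sigma})-\frac12\log|\mathbf I+t\mathbf{Q\Sigma}|.$$

On $(0,1/\nu)$ the function $D(t)/t$ increases from 0 to $\infty$. Hence there is a unique $\ell\in(0,1/\nu)$ with

$$D(\ell)=\ell\log(n/\ell).\tag{1.2}$$

The next assumption is the smoothed Zipf law used in [3]. It includes uniform frequencies.

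**Assumption 2.** $p_i\propto i^{\alpha-1}$ for a fixed $\alpha\in(0,1]$.

**Assumption 3.** $\max_r\lambda_r\le C\nu$ and $\operatorname{Tr}(\mathbf{Q\Sigma})\le o(\log n)$. Moreover, $\ell\to\infty$ and $\ell\le n^{\alpha/7}$.

The first two conditions hold automatically if $\mathbf\Sigma$ is scalar and $\mathbf Q$ flips half of the coordinates.

**Theorem 1.1.** *Under Assumptions 1–3,*

$$L^*/\ell\xrightarrow{p}1.$$

*In addition:*

*(i) if $\kappa/(\nu\log n)\to0$, then $\ell=(1+o(1))/\nu$;*

*(ii) if $\kappa/(\nu\log n)\to\infty$, then $\ell=(4+o(1))\,\kappa^{-1}\log(n/\ell)$.*

In case (i) the window is limited by negative correlation along a single direction. In case (ii) it is limited much earlier, because the vocabulary contains no larger set of words whose pairs have the required average affinity. For example, let $\mathbf\Sigma=\mathbf I/\sqrt d$ and $\operatorname{Tr}\mathbf Q=0$, so that $\mathbf w_j^\top\mathbf c_i$ has variance 1 for $i\ne j$. Then $D(t)=-\frac d4\log(1-t^2/d)$. If $n\to\infty$ and $\log n=o(\sqrt d)$, Assumption 3 holds, and under Assumption 2 we get $L^*/\log n\xrightarrow{p}4$.

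For the original scaling of [3] we can treat much smaller vocabularies and general frequencies. For large vocabularies we can also make the error bounded.

**Theorem 1.2.** *Let Assumption 1 hold with $\mathbf\Sigma=\mathbf I/d$.*

*(i) If $dp_*\to0$ and $\log n=o(d)$, then $L^*/d\xrightarrow{p}1$.*

*(ii) If Assumption 2 holds and $n^\alpha\ge d^7$, then w.h.p. $d-2\le L^*\le d+1$.*

Thus, at this scaling, one reflected dimension restricts the window as much as $d/2$ of them do.

Our texts obey (1.1) at each distance $1,\dots,L-1$ separately, so the existence statements hold for any weighting of these distances. The nonexistence statements are proved for the weights $L-k$. We do not claim them for a flat average over distances.

The question amounts to extending an exchangeable pair to an exchangeable $L$-tuple, a problem studied in [6, 10]. The correlation bound behind case (i) is classical [1]. The counting bound behind case (ii) is of the type known for cliques and large-average submatrices [5, 13]. The main work is to show that the whole table is realized exactly almost up to these bounds.

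The closest existence results we know are those for point processes with a given pair correlation, see Kuna, Lebowitz and Speer [11]. The analogue of their condition is that $L\max_i\sum_jp_j|e^{\mathbf w_j^\top\mathbf c_i}-1|$ be bounded. For $\mathbf\Sigma=\mathbf I/d$ this allows only $L=O(\sqrt d)$. Torquato and Stillinger [14] conjectured, for disordered sphere packings in high dimension, that pointwise and spectral nonnegativity suffice for realizability. In our model the spectral bound is asymptotically attained in case (i), while in case (ii) $L^*=o(1/\nu)$.

Section 2 collects the tools. The two bounds in Theorem 1.1 are proved in Sections 3 and 4, and Theorem 1.2 is proved in Section 5.

## 2 Auxiliary statements

For symmetric $\mathbf Q$ define

$$G_{ij}=e^{\mathbf w_i^\top\mathbf Q\mathbf w_j},\qquad P_{ij}=\frac{p_ip_jG_{ij}}{\sum_kp_kZ_k}.$$

For a tuple $x$ of words, let $T_{ij}(x)$ be the number of pairs $(s,t)$ with $s\ne t$, $x_s=i$ and $x_t=j$. Let $\mathcal K_L$ be the set of kernels $\mathbf E$ such that $(p_ip_jE_{ij})$ is a nonnegative combination of the matrices $\mathbf T(x)$, $x\in\mathcal W^L$. This is a closed convex cone.

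Longer tuples may also be used, since $\mathbf T(x)$ is proportional to the sum of $\mathbf T(x')$ over the subtuples $x'$ of length $L$. In particular, $\mathcal K_{L+1}\subset\mathcal K_L$. Constant tuples show that $\mathcal K_L$ contains all nonnegative diagonal kernels. The weights $\prod_sp_{x_s}h_{x_s}$ show that it contains $(h_ih_j)$ whenever $h\ge0$.

**Lemma 2.1.** *For symmetric $\mathbf Q$ the following are equivalent:*

*(i) the model (1.1) is realized with window $L$;*

*(ii) $\mathbf G\in\mathcal K_L$;*

*(iii) there is an exchangeable tuple $X=(X_1,\dots,X_L)$ such that $(X_1,X_2)$ has law $P$.*

*Proof.* Assume (i), and let $P'$ be a limit point of the counts normalized to have sum 1. It is a nonnegative combination of the $\mathbf T(x)$, and $P'_{ij}=\pi_jp(i\mid j)$, where $\pi$ is its marginal. By symmetry, $\pi_j/(p_jZ_j)$ does not depend on $j$. Hence $P'=P$, which gives (ii).

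To obtain (iii) from (ii), draw $x$ with probability proportional to its coefficient and shuffle it.

Given (iii), write down $\lfloor t\,\mathbb P(X=x)\rfloor$ consecutive copies of each $x\in\mathcal W^L$, and let $t\to\infty$. All but a bounded number of windows are cyclic shifts of the tuple being repeated. So the pairs at each distance $1,\dots,L-1$ have limiting law $P$, and (i) follows. □

Expanding $\mathbb E(\sum_s\phi_{X_s})^2\ge0$, we see that $\mathbf G\in\mathcal K_L$ implies

$$\sum_{i,j}P_{ij}\phi_i^2+(L-1)\sum_{i,j}P_{ij}\phi_i\phi_j\ge0\quad\text{for all }\phi.\tag{2.1}$$

**Remark 1.** If $\mathbf Q=\mathbf I$, then $G_{ij}$ is the mean of $h_ih_j$, where $h_i=\exp(\mathbf g^\top\mathbf w_i-\|\mathbf w_i\|^2/2)$ and $\mathbf g\sim\mathcal N(0,\mathbf I)$. This is the latent vector idea of [2], and it gives $L^*=\infty$. If $\mathbf Q$ is not symmetric and $n\ge3$, then almost surely no window works. Indeed, symmetric counts force $p(2|1)p(3|2)p(1|3)=p(3|1)p(2|3)p(1|2)$, which is a nontrivial polynomial equation in $\mathbf w_1,\mathbf w_2,\mathbf w_3$.

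The next two lemmas turn approximate realizations into exact ones. The first uses the edge gadget of [4].

**Lemma 2.2.** *If $\mathbf Y\in\mathcal K_{L+2}$ and a kernel $\mathbf E$ satisfies $|E_{ij}|\le1/(2L^2)$, then $(Y_{ij}(1+E_{ij}))\in\mathcal K_L$.*

*Proof.* It suffices to treat one tuple $x$ of length $L+2$. Give weight $y_{uv}$ to the subtuple that omits positions $u,v$. We need $y\ge0$ and

$$\sum_{\{u,v\}\cap\{s,t\}=\emptyset}y_{uv}=1+E_{x_sx_t}\quad\text{for all }s<t.$$

Direct multiplication shows that the inverse matrix of this system has entries

$$\frac{L-2}L,\qquad-\frac{L-2}{L(L-1)},\qquad\frac2{L(L-1)}$$

for two pairs with 2, 1 and 0 common elements, respectively. These occur $1$, $2L$ and $\binom L2$ times in a row. The row sum is $2/(L(L-1))$, and the absolute row sum is less than 4. Therefore $y_{uv}\ge2/L^2-4/(2L^2)=0$. □

For the second lemma we introduce the norm

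$$\|\mathbf E\|_{(L)}=\max\Big\{\max_{i,j}|E_{ij}|,\ \sqrt L\max_i\|\mathbf E_i\|_p,\ L\|\mathbf E\|_{\rm op}\Big\}.$$

The Cauchy–Schwarz inequality and the Schur test $\|\mathbf E\|_{\rm op}\le\max_i\sum_jp_j|E_{ij}|$ give

$$\|L\,\mathbf A*\mathbf A\|_{(L)}\le\|\mathbf A\|_{(L)}^2,\qquad\|\mathbf E\|_{(L)}\le\|\mathbf A\|_{(L)}\|\mathbf A'\|_{(L)}\ \text{ if }|E_{ij}|\le|A_{ij}A'_{ij}|.\tag{2.2}$$

We also have

$$\|((t_i+t_j)A_{ij})\|_{(L)}\le2\max_i|t_i|\,\|\mathbf A\|_{(L)},\qquad\|\mathbf E\|_{(L)}\le\|\mathbf A\|_{(L)}\ \text{ if }|E_{ij}|\le A_{ij}.\tag{2.3}$$

**Lemma 2.3.** *If $\|\mathbf K\|_{(L)}\le1/240$, then $1+\mathbf K\in\mathcal K_L$.*

*Proof.* Let $\rho=\|\mathbf E\|_{(L)}\le1/40$, and put

$$u_i=\sum_jp_jE_{ij}-\frac12\sum_{j,k}p_jp_kE_{jk},\qquad A_{ij}=E_{ij}-u_i-u_j.$$

Then $|u_i|\le3\rho/(2\sqrt L)$, and $\mathbf A$ is the compression of $\mathbf E$ to the functions of mean zero. Hence $\|\mathbf A\|_{(L)}\le4\rho$.

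Draw $X_1,\dots,X_L$ independently from $p$ and put $h_j=\prod_s(1+A_{X_sj})$. Then, independently for each $j$, append a Poisson number of copies of $j$ with mean $Lp_jh_j$. For the resulting tuple,

$$\frac{\mathbb E[T_{ij}]}{p_ip_j}=L(L-1)+2L^2(1+A_{ij})+L^2\big(1+(\mathbf A*\mathbf A)_{ij}\big)^L.$$

Divide by $2L^2$ and add the kernels $1/(2L)$ and $((1+u_i)(1+u_j))$. This shows that $3+\mathbf E+\Psi(\mathbf E)\in\mathcal K_L$, where

$$\Psi(\mathbf E)_{ij}=\tfrac12\big[(1+(\mathbf A*\mathbf A)_{ij})^L-1\big]+u_iu_j.$$

Since $|(1+y/L)^L-1-y|\le y^2$ for $|y|\le1$, (2.2) gives $\|\Psi(\mathbf E)\|_{(L)}\le20\rho^2$. So the continuous map $\mathbf E\mapsto3\mathbf K-\Psi(\mathbf E)$ sends the ball of radius $1/40$ into itself. By Brouwer's theorem it has a fixed point, and therefore $3+3\mathbf K\in\mathcal K_L$. □

We now describe the analogue of a window for a continuous vocabulary. Diagonalizing $\mathbf\Sigma^{1/2}\mathbf Q\mathbf\Sigma^{1/2}$, write $\mathbf w_i^\top\mathbf Q\mathbf w_j=\mathbf g_i^\top\mathbf\Lambda\mathbf g_j$. Here $\mathbf\Lambda=\operatorname{diag}(\lambda_r)$, and the $\mathbf g_i$ are independent with law $\gamma=\mathcal N(0,\mathbf I)$. Under Assumption 3, $\nu<1/\ell\to0$, so $\max_r|\lambda_r|\to0$.

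For $(k-1)\nu<1$ let $\mu_k$ be the following centered Gaussian law of $k$ vectors in $\mathbb R^d$. Different coordinates are independent, and the $r$-th coordinates of the $k$ vectors have variance $1/(1-\lambda_r^2)$ and pairwise correlation $\lambda_r$. These laws are exchangeable and consistent under taking marginals. Put $f_k=d\mu_k/d\gamma^k$ and $J_k=\int\log f_k\,d\mu_k$. Then

$$f_2(\mathbf x,\mathbf y)=z^{-1}e^{\mathbf x^\top\mathbf\Lambda\mathbf y},\qquad z=\prod_r(1-\lambda_r^2)^{-1/2}.\tag{2.4}$$

**Lemma 2.4.** *Under Assumptions 1 and 3 we have the following bounds.*

*(i) On $(0,1/\nu)$, $D(t)\ge ct^2\kappa$ and $D(t)/t^{1+c}$ is nondecreasing. In particular, $\ell\kappa=O(\log n)$ and $\kappa=o(\log n)$.*

*(ii) $J_k=D(k-1)+O(k\kappa)$. If $(k-1)\nu$ stays away from 1, then $J_k=O(k^2\kappa)$.*

*(iii) $\log\int f_k^\theta\,d\mu_k\le\theta J_k+C\theta^2k^2\kappa$ whenever $|\theta|k\nu\le c$.*

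*Proof.* (i) We have $D(t)=\frac12\sum_r\psi(t\lambda_r)$, where $\psi(y)=y-\log(1+y)$ and $t\lambda_r\in(-1,C]$. On this interval $\psi(y)\ge cy^2$. The ratio $y\psi'(y)/\psi(y)$ exceeds 1, tends to 2 at 0 and tends to $\infty$ at $-1$. So it is at least $1+c$. The last two claims follow from (1.2).

(ii) For each $r$, the covariance matrix of $\mu_k$ has the eigenvalue $1/(1+\lambda_r)$ with multiplicity $k-1$ and the eigenvalue $(1+(k-1)\lambda_r)/(1-\lambda_r^2)$. Under $\mu_k$, the variable $\log f_k$ is a sum of independent terms $\frac12[(v-1)\chi_1^2-\log v]$, one for each eigenvalue $v$. Thus $J_k=\frac12\sum_v\psi(v-1)$. Each eigenvalue of the first type contributes $O(\lambda_r^2)$. The remaining one contributes $\frac12\psi((k-1)\lambda_r)+O(\lambda_r^2)$.

(iii) The same representation gives

$$\log\int f_k^\theta\,d\mu_k=\theta J_k+\frac12\sum_v\psi(-\theta(v-1)).$$

It remains to note that $|v-1|\le Ck\nu$ and $\sum_v(v-1)^2\le Ck^2\kappa$. □

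## 3 The lower bound in Theorem 1.1

**Lemma 3.1.** *Let Assumptions 1–3 hold and fix $\varepsilon\in(0,1)$. Suppose that the integers $m\to\infty$ satisfy*

$$(m-1)\nu<1,\qquad m\le n^{\alpha/7},\qquad D(m-1)\le(1-\varepsilon)m\log(n/m).$$

*Then w.h.p. $L^*\ge m-2$.*

*Proof.* We weight tuples of words by a truncation of $f_m$, as in Wyner's covering argument [16]. Note that $m\nu\le2$. Lemma 2.4 and the convexity of $D$ give

$$m\kappa=O(\log n),\qquad J_k\le(1-\varepsilon+o(1))\,k\log(n/m)\quad\text{uniformly in }k\le m.\tag{3.1}$$

*Step 1: truncation.* Put $\beta=\min(\varepsilon,\alpha)/100$. For a small fixed $\delta>0$ let

$$t_k=n^{\beta k}\ \text{ if }k\le\delta m,\qquad t_k=(n/m)^{(1-\varepsilon/2)k}\ \text{ if }k>\delta m.$$

Let $\Gamma\subset(\mathbb R^d)^m$ be the set on which every subtuple of every length $k\ge1$ satisfies $f_k\le t_k$.

For $k\le\delta m$ use Lemma 2.4 with $\theta=20/\beta$. If $\delta$ is small enough, then

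$$\log\int f_k^\theta\,d\mu_k\le C\theta^2k^2\kappa\le k\log n,$$

so $\mu_k(f_k>t_k)\le n^{-19k}$. For $k>\delta m$ use a small fixed $\theta>0$ instead. By (3.1), this gives $\mu_k(f_k>t_k)\le n^{-cm}$. There are at most $\min(m^k,2^m)$ subtuples of length $k$. Hence, for large $d$,

$$\mu_m(\Gamma^c)\le n^{-10}.\tag{3.2}$$

Put $\tilde f=f_m1_\Gamma$, and let $\tilde f_k$ be its integral with respect to $\gamma$ over $m-k$ arguments. Then $\tilde f_k\le\min(f_k,t_k)$ everywhere.

*Step 2: weights.* Call a word $i$ *frequent* if $i\le n^{1-\beta}$. By Assumption 2, $p_*\le n^{-\alpha}$, the frequent words have total probability at most $n^{-\alpha\beta}/\alpha$, and all other words have $p_i\le n^{\beta-1}$.

Call $x\in\mathcal W^m$ *admissible* if its entries are distinct and at most $\beta\delta m$ of them are frequent. Give such a tuple the weight

$$p_{x_1}\cdots p_{x_m}\,\tilde f(\mathbf g_{x_1},\dots,\mathbf g_{x_m}),$$

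and give all other tuples weight zero. Let $p_ip_jY_{ij}$ be the total weight of the tuples that begin with $i,j$. Define $p_ip_jp_lY_{ijl}$ in the same way. The weights are invariant under permutations, so $\mathbf Y\in\mathcal K_m$. The diagonal of $\mathbf Y$ is zero.

*Step 3: moments.* We claim that for each fixed integer $q\geq1$ and large $d$,

$$\mathbb E[Y_{ijl}^q]\le(2n^{3\beta})^q\quad\text{for all distinct }i,j,l.\tag{3.3}$$

We follow the moment method of [9]. Expand the power and fix the first $q-1$ tuples. Let $U$ consist of their entries together with $i,j,l$, so that $|U|\le qm$. Condition on the vectors of the words in $U$.

If the last tuple has exactly $k$ entries in $U\setminus\{i,j,l\}$, the conditional mean of its factor $\tilde f$ is at most $t_{k+3}$. These entries can be chosen and placed in at most $\binom{qm}km^k$ ways. Summing the probabilities of its entries outside $U$ gives a factor of at most 1.

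The values of $k$ with $k+3\le\delta m$ therefore contribute at most

$$n^{3\beta}\sum_{k\ge0}(qm^2n^{\beta-\alpha})^k=(1+o(1))n^{3\beta}.$$

For the other values, $k\ge\delta m/2$. By admissibility, at least $(1-2\beta)k$ of the $k$ words are not frequent. The product of their probabilities is thus at most $n^{-(1-3\beta)k}$, and the contribution of this $k$ is at most

$$n^3\Big[\frac{2eq}\delta\,n^{3\beta}(n/m)^{-\varepsilon/2}\Big]^k\le n^{3-\varepsilon k/3}.$$

These terms sum to $o(1)$ because $m\to\infty$. So $\mathbb E[Y_{ijl}^q]\le2n^{3\beta}\,\mathbb E[Y_{ijl}^{q-1}]$, and (3.3) follows by induction.

*Step 4: concentration.* Fix $i\ne j$. Reveal $\mathbf g_i,\mathbf g_j$ and then the other vectors one at a time. The terms of $Y_{ij}$ that involve $\mathbf g_l$ sum to $(m-2)p_lY_{ijl}$. By (3.3), the corresponding martingale difference $\Delta_l$ has $L^q$ norm at most $4mp_ln^{3\beta}$. For $q\ge2$, the Burkholder and Minkowski inequalities give

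$$\big\|Y_{ij}-\mathbb E[Y_{ij}\mid\mathbf g_i,\mathbf g_j]\big\|_{L^q}\le C\Big(\sum_l\|\Delta_l\|_{L^q}^2\Big)^{1/2}\le Cmn^{3\beta-\alpha/2}.$$

Take $q\ge3/\beta$. By Markov's inequality, w.h.p. all these deviations are at most $mn^{4\beta-\alpha/2}$.

The conditional mean equals $\tilde f_2(\mathbf g_i,\mathbf g_j)$ times the probability that $m-2$ independent draws from $p$ complete $(i,j)$ to an admissible tuple. The probability that they fail to do so is at most

$$m^2p_*+2^m(n^{-\alpha\beta}/\alpha)^{\beta\delta m-2}=O(m^2n^{-\alpha}).$$

By (3.2) and Markov's inequality, w.h.p. $0\le f_2-\tilde f_2\le n^{-7}$ at all pairs of distinct words. By Lemma 2.4, every fixed negative moment of $f_2$ under $\gamma^2$ is $n^{o(1)}$. So w.h.p. $f_2\ge n^{-\beta}$ at all such pairs. Since $m\le n^{\alpha/7}$ and $5\beta<\alpha/14$, we obtain w.h.p.

$$\max_{i\ne j}\Big|\frac{Y_{ij}}{f_2(\mathbf g_i,\mathbf g_j)}-1\Big|=O(mn^{5\beta-\alpha/2})=o(m^{-2}).$$

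By (2.4) and Lemma 2.2, the off-diagonal part of $\mathbf G$ belongs to $\mathcal K_{m-2}$. Its diagonal part is nonnegative and so belongs to this cone as well. □

**Corollary 3.1.** *Under Assumptions 1–3, for every fixed $\varepsilon\in(0,1)$, w.h.p. $L^*\ge(1-\varepsilon)\ell-3$.*

*Proof.* Let $m=\lfloor(1-\varepsilon)\ell\rfloor$. Lemma 2.4(i) and (1.2) give $D(m)\le(1-\varepsilon)^cm\log(n/m)$, so Lemma 3.1 applies. □

## 4 The upper bound in Theorem 1.1

Assumptions 1–3 hold throughout this section. Put $\eta=n^{-0.49\alpha}$. For a function $F$ on $(\mathbb R^d)^2$, let $\|F\|$ be its norm in $L^2(\mu_2)$ and let $F_{ij}=F(\mathbf g_i,\mathbf g_j)$.

**Lemma 4.1.** *Let $F$ be a nonrandom polynomial of degree at most 2. Then w.h.p.*

$$\sum_jP_{jj}\le\eta^2,\qquad\Big|\sum_{i\ne j}P_{ij}F_{ij}-\int F\,d\mu_2\Big|\le\eta\|F\|,\qquad\sum_{i\ne j}P_{ij}F_{ij}^2\le\|F\|^2\log^2n.$$

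*Proof.* First replace $P_{ij}$ by the proportional quantity $p_ip_jf_2(\mathbf g_i,\mathbf g_j)$. The diagonal sum then has mean at most

$$p_*|\mathbf I-2\mathbf\Lambda|^{-1/2}=p_*e^{\operatorname{Tr}\mathbf\Lambda+O(\kappa)}\le n^{-\alpha+o(1)}.$$

The second sum has mean $(1-\sum p_i^2)\int F\,d\mu_2$. Its terms with disjoint indices are independent, so its variance is at most

$$4p_*\int F^2f_2\,d\mu_2\le4p_*\|F\|_{L^4(\mu_2)}^2\|f_2\|\le n^{-\alpha+o(1)}\|F\|^2.$$

Here we used Lemma 2.4 and the inequality $\|F\|_{L^4}\le3\|F\|_{L^2}$ for quadratic polynomials in Gaussian variables. The third sum has mean at most $\|F\|^2$.

The case $F=1$ and the diagonal bound show that the normalizing factor is w.h.p. $1+o(\eta)$. The claims now follow from the Markov and Chebyshev inequalities. □

**Lemma 4.2.** *If $1/\nu\le2n^{\alpha/7}$, then w.h.p. $L^*\le1/\nu+1+o(1)$.*

*Proof.* Choose $r$ with $\lambda_r=-\nu$, and let $\phi_i$ be the $r$-th coordinate of $\mathbf g_i$. Apply Lemma 4.1 to $x_r^2$ and $x_ry_r$. W.h.p. $\max_i\phi_i^2=O(\log n)$, so the diagonal terms are $o(\eta)$. The two sums in (2.1) are therefore $1/(1-\nu^2)+O(\eta)$ and $-\nu/(1-\nu^2)+O(\eta)$. This gives $L^*-1\le1/\nu+O(\eta/\nu^2)$, and $\eta/\nu^2\to0$. □

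**Lemma 4.3.** *Fix $\varepsilon\in(0,1/4)$. If $\ell\nu\le1-2\varepsilon$, then w.h.p. $L^*\le\lceil(1+\varepsilon)\ell\rceil$.*

*Proof.* Put $L=\lceil(1+\varepsilon)\ell\rceil+1$. For large $d$ we have $(L-1)\nu\le1-\varepsilon$. By Lemma 2.4, $L\kappa=O(\log n)$ and

$$(1+c)L\log(n/L)\le J_L\le CL\log n.\tag{4.1}$$

In coordinate $r$, the inverse covariance matrix of $\mu_L$ differs from the identity by

$$\lambda_r\mathbf I-\frac{\lambda_r(1+\lambda_r)}{1+(L-1)\lambda_r}\mathbf 1\mathbf 1^\top,$$

whose entries are $O(|\lambda_r|)$. Hence $\log f_L(\mathbf x_1,\dots,\mathbf x_L)$ is the average of $F(\mathbf x_s,\mathbf x_t)$ over $s\ne t$, where

$$F(\mathbf x,\mathbf y)=\text{const}+\sum_r\big[a_r(x_r^2+y_r^2)+b_rx_ry_r\big],\qquad|a_r|+|b_r|=O(L^2|\lambda_r|).$$

Under $\mu_2$ this polynomial has mean $J_L$ and variance $O(L^4\kappa)$. Thus $\|F\|=O(L^{3/2}\log n)$.

Since $\gamma^L(\log f_L>t)\le e^{-t}$, with probability at least $1-e^{-L}$ every set of $L$ distinct words satisfies

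$$\log f_L\le\log\binom nL+L\le L\log(n/L)+2L.\tag{4.2}$$

Suppose that (4.2) and the conclusions of Lemma 4.1 hold, and that $\mathbf G\in\mathcal K_L$. Take $X$ from Lemma 2.1. The probability that $X$ has a repeated word is at most $L^2\eta^2$. On the event of no repetition, use exchangeability and (4.2). On its complement, use the Cauchy–Schwarz inequality. We get

$$J_L-\eta\|F\|\le\sum_{i\ne j}P_{ij}F_{ij}\le L\log(n/L)+2L+L\eta\|F\|\log n.$$

As $L=O(n^{\alpha/7})$, we have $\eta\|F\|\log n\to0$. This contradicts (4.1). □

*Proof of Theorem 1.1.* Fix $\varepsilon\in(0,1/4)$. If $\ell\nu\le1-2\varepsilon$, use Lemma 4.3. Otherwise $1/\nu\le2\ell$, and Lemma 4.2 gives $L^*\le\ell/(1-2\varepsilon)+2$ w.h.p. Together with Corollary 3.1, this proves $L^*/\ell\xrightarrow{p}1$.

In case (i), if $\ell\nu$ stayed away from 1 along a subsequence, then $\log(n/\ell)=D(\ell)/\ell=O(\kappa/\nu)=o(\log n)$. This is impossible because $\ell\le n^{1/7}$. In case (ii), $\ell\nu=O(\nu\kappa^{-1}\log n)\to0$. So $D(\ell)=(1+o(1))\ell^2\kappa/4$, and (1.2) gives the claim. □

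## 5 Convergence of $L^*/d$ to 1 in Theorem 1.2

Part (ii) follows from what has been proved. Here $\nu=\kappa=1/d$ and $d/2<\ell<d$ for large $d$, so Assumption 3 holds. Since $D(d-1)\le\frac d2\log d$, Lemma 3.1 applies with $m=d$ and gives $L^*\ge d-2$. Lemma 4.2 gives $L^*\le d+1$.

In part (i) the vocabulary may be too small for the entrywise estimates of Section 3, so we use another construction. For a symmetric $d\times d$ matrix $\mathbf H$, let $\mathbf M^{\mathbf H}$ be the kernel with entries $\mathbf w_i^\top\mathbf H\mathbf w_j$ for $i\ne j$ and zeros on the diagonal.

For nonrandom $\mathbf H$ of bounded norm,

$$\max_{i,j}\big|\mathbf w_i^\top\mathbf H\mathbf w_j-\delta_{ij}\operatorname{Tr}\mathbf H/d\big|\xrightarrow{p}0,\qquad\Big\|d\sum_ip_i\mathbf w_i\mathbf w_i^\top-\mathbf I\Big\|\xrightarrow{p}0.\tag{5.1}$$

Indeed, fix $t\in(0,1)$. By Bernstein's inequality [15], each term of the maximum exceeds $t$ with probability at most $2e^{-cd}$, and $\log n=o(d)$. The quadratic form of the second matrix at a unit vector exceeds $t$ in modulus with probability at most $2e^{-c/p_*}$. It suffices to test $9^d$ unit vectors, and $dp_*\to0$.

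By (5.1), w.h.p. $\max_i\|\mathbf w_i\|^2\le2$ and

$$\|\mathbf M^{\mathbf H}\|_{(d)}\le C\|\mathbf H\|\quad\text{simultaneously for all }\mathbf H.\tag{5.2}$$

Call a kernel *negligible* if, after its diagonal is replaced by zeros, its norm $\|\cdot\|_{(d)}$ tends to 0 in probability. Write $\mathbf E\approx\mathbf E'$ if $\mathbf E-\mathbf E'$ is the sum of a negligible kernel and a constant of order $O(1/d)$.

**Lemma 5.1.** *Let $\mathbf H$ be nonrandom and of bounded norm. If $\mathbf C-\mathbf M^{\mathbf H}$ is negligible, then $(e^{C_{ij}})\approx1+\mathbf M^{\mathbf H}$.*

*Proof.* Write $\mathbf M=\mathbf M^{\mathbf H}$. For $i\ne j$,

$$\big|e^{C_{ij}}-1-C_{ij}-\tfrac12M_{ij}^2\big|=O\big(|C_{ij}-M_{ij}|(|C_{ij}|+|M_{ij}|)+|M_{ij}|^3\big).$$

This remainder is negligible by (2.2), (2.3), (5.1) and (5.2). It remains to show that $(M_{ij}^2-\operatorname{Tr}\mathbf H^2/d^2)$ is negligible. Its entries and rows are controlled by (5.1) and (5.2), so only its operator norm needs attention.

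Put $\mathbf V_i=\mathbf w_i\mathbf w_i^\top-\mathbf I/d$. Let $S_{ij}=\operatorname{Tr}(\mathbf H\mathbf V_i\mathbf H\mathbf V_j)$ for $i\ne j$, and $S_{ii}=0$. By (5.1), uniformly in $i\ne j$,

$$M_{ij}^2-\operatorname{Tr}\mathbf H^2/d^2=S_{ij}+o(1/d).$$

Gaussian moment bounds give $\mathbb E[S_{ij}^4]=O(d^{-4})$. Also,

$$\|\mathbf S\|_{\rm op}^4\le\sum_{i,j,k,l}p_ip_jp_kp_l\,S_{ij}S_{jk}S_{kl}S_{li}.$$

The terms with $i=k$ or $j=l$ contribute $O(p_*d^{-4})$ to the mean. For distinct indices,

$$\mathbb E[S_{ij}S_{jk}\mid\mathbf w_i,\mathbf w_k]=2d^{-2}\operatorname{Tr}(\mathbf H^2\mathbf V_i\mathbf H^2\mathbf V_k).$$

The mean of the fourfold product is the second moment of this expression, which is $O(d^{-6})$. Hence $d\|\mathbf S\|_{\rm op}\xrightarrow{p}0$. □

In particular,

$$\mathbf G\approx1+\mathbf M^{\mathbf Q}.\tag{5.3}$$

*Proof of Theorem 1.2(i). Step 1: the upper bound.* Choose a unit vector $\mathbf u$ with $\mathbf{Qu}=-\mathbf u$. Put $\bar{\mathbf w}=\sum_ip_i\mathbf w_i$ and $\phi_i=\sqrt d\,\mathbf u^\top(\mathbf w_i-\bar{\mathbf w})$. Since $\mathbb E[d\|\bar{\mathbf w}\|^2]\le dp_*\to0$, (5.1) gives

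$$\|\phi\|_p\xrightarrow{p}1,\qquad\Big\|\sqrt d\sum_ip_i\phi_i\mathbf w_i-\mathbf u\Big\|\xrightarrow{p}0.$$

The function $\phi$ has mean zero, and bounded diagonal kernels have operator norm $O(p_*)=o(1/d)$. So (5.3) yields $d\langle\phi,\mathbf G\phi\rangle_p\xrightarrow{p}-1$. Moreover, $\max_j|Z_j-1|\xrightarrow{p}0$. By (2.1), w.h.p. $L^*\le(1+o(1))d$.

*Step 2: the construction.* We choose most words of a window independently. We then add a small batch that cancels their fluctuation in the reflected dimensions and amplifies it in the others.

Fix $\varepsilon\in(0,1/25)$ and put

$$L=\lfloor(1-4\varepsilon)d\rfloor,\quad a=(1-3\varepsilon)d,\quad b=\varepsilon d,\quad\mathbf B=\varepsilon^{-1}\big((\mathbf I+\mathbf Q)^{1/2}-\mathbf I\big),\quad\mathbf A=\mathbf M^{\mathbf B}.$$

From now on, expectations are conditional on the word vectors. By (5.1) and (5.2), we may assume that $|A_{ij}|\le1/2$ and $\|\mathbf A\|_{(d)}=O(1)$.

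Let $\xi_i$ be independent Bernoulli variables with means $ap_i$ and variances $v_i=ap_i(1-ap_i)$. Put

$$h_j=\prod_i\big(1+A_{ij}(\xi_i-ap_i)\big).$$

Then $h_j>0$, $\mathbb E[h_j]=1$ and $\mathbb E[h_j^3]\le\exp(4a\|\mathbf A_j\|_p^2)=O(1)$.

Given $\xi$, round each number $bp_jh_j$ independently to a neighbouring integer $\zeta_j$, preserving its mean. Form a tuple containing $\xi_j+\zeta_j$ copies of each word $j$, and let $G'_{ij}=\mathbb E[T_{ij}]/(ad\,p_ip_j)$. For $i\ne j$, independence gives the exact formula

$$ad\,G'_{ij}=a^2+ab\big[2+(2-ap_i-ap_j)A_{ij}\big]+b^2e^{C_{ij}},\qquad C_{ij}=\sum_l\log(1+v_lA_{il}A_{jl}).\tag{5.4}$$

A rounded variable $\zeta$ with mean $y$ satisfies $\mathbb E[\zeta(\zeta-1)]\le y^21_{y>1}\le y^3$. Since $A_{jj}=0$, it follows that

$$G'_{jj}\le\frac{2ab+b^3p_j\mathbb E[h_j^3]}{ad}=2\varepsilon+o(1).\tag{5.5}$$

*Step 3: asymptotics of (5.4).* For $i\ne j$,

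$$\sum_lv_lA_{il}A_{jl}=\mathbf w_i^\top\mathbf B\Big(\sum_lv_l\mathbf w_l\mathbf w_l^\top\Big)\mathbf B\mathbf w_j-\big(v_i\mathbf w_i^\top\mathbf B\mathbf w_i+v_j\mathbf w_j^\top\mathbf B\mathbf w_j\big)A_{ij}.$$

By (5.1) and (5.2), the first term differs negligibly from $(a/d)\mathbf M^{\mathbf B^2}$. The second term is negligible by (2.3).

The error in replacing each logarithm in (5.4) by its linear term is at most $dp_*\cdot d(\mathbf A'*\mathbf A')_{ij}$ in total, where $A'_{ij}=A_{ij}^2$. This is negligible by (2.2) and (2.3). Lemma 5.1 now gives

$$\mathbf G'\approx\frac{(a+b)^2}{ad}+\mathbf M^{2\varepsilon\mathbf B+\varepsilon^2\mathbf B^2}=1-\tau+\mathbf M^{\mathbf Q},\qquad\tau=\frac{\varepsilon-4\varepsilon^2}{1-3\varepsilon}\in(0,\varepsilon).\tag{5.6}$$

*Step 4: exact realization.* Remove the event $\sum_i\xi_i<L$ from the expectation defining $\mathbf G'$, and call the result $\mathbf G''$. Then $\mathbf G''\in\mathcal K_L$.

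By Chernoff's bound, the removed event has probability at most $e^{-cd}$. This remains true after conditioning one or two of the $\xi_i$ to equal 1, and the third moments of the $h_j$ remain bounded. By Hölder's inequality, the off-diagonal entries change by $O(e^{-cd/3})$. The diagonal entries do not increase. Hence $\mathbf G''$ also satisfies (5.5) and (5.6).

Comparing with (5.3), we can write

$$\mathbf G=\mathbf G''+(\tau'+\mathbf E)+\mathbf\Delta,$$

where $\tau'=\tau+O(1/d)$ is a constant, $\mathbf E$ is negligible with zero diagonal, and $\mathbf\Delta$ is diagonal. W.h.p. $\tau'+\mathbf E\in\mathcal K_L$ by Lemma 2.3, and $\Delta_{jj}\ge e^{-2}-3\varepsilon-o(1)>0$ for all $j$. Thus w.h.p. $\mathbf G\in\mathcal K_L$, that is, $L^*\ge\lfloor(1-4\varepsilon)d\rfloor$. Since $\varepsilon$ can be arbitrarily small, the theorem follows. □
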